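# A determinant dichotomy for computing all solutions of linear generalized Nash equilibrium problems with shared constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear generalized Nash equilibrium problems with shared constraints and a nonempty bounded feasible set. We group these games by the directions in which a player can profitably exchange shared resources, and we show that one determinant condition on the directions governs both the shape of the solution set and the effort needed to compute it. If the condition holds, the solution set is contractible, and for nondegenerate data a pivoting algorithm lists it with polynomial delay. This covers market, transportation and polymatroid games of any size. If the condition fails, games of the class, with shared equations allowed, realize the homotopy type of every nonempty finite simplicial complex. For rational directions the class then has no output-polynomial algorithm unless P = NP, even for nondegenerate data.

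**Keywords** Linear generalized Nash equilibrium problem · Entire solution set · Contractibility · Polynomial delay · Dichotomy

## 1 Introduction

A generalized Nash equilibrium problem with shared constraints usually has a continuum of solutions. See Facchinei and Kanzow (2010) for a survey and Dorsch et al. (2013) for the local structure of the solution set. Most algorithms return one solution, often a normalized one (Rosen 1965). Parametrized variational inequalities give further solutions, one parameter at a time (Facchinei and Sagratella 2011; Nabetani et al. 2011).

For linear generalized Nash equilibrium problems (LGNEPs), Dreves (2017) gave a finite algorithm for the entire solution set. It combines the minimal dual supports of the players in all possible ways, which confines it to small problems. Later approaches use vector optimization (Feinstein and Rudloff 2021; Feinstein et al. 2023), branching over multiplier supports (Choi et al. 2024), mixed-integer programming (Bemporad 2025) or multiparametric programming (see Hall et al. 2026). To our knowledge, none of them has a running time bound that is polynomial in the size of input and output.

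In multiobjective linear programming one avoids exhaustive search by walking through the connected efficient set (Yu and Zeleny 1975). The solution set of an LGNEP, however, can be disconnected (Sudermann-Merx 2016; Dreves 2017, Example 2). We identify the cause of this, and we show that the same cause makes it hard to compute all solutions.

Player $\nu=1,\dots,N$ solves

$$\min_{x^\nu}\ \langle c^\nu,x^\nu\rangle\quad\text{s.t.}\quad x^\nu\in Y^\nu,\qquad \sum_{\mu=1}^N B^\mu x^\mu\le d,\qquad \sum_{\mu=1}^N H^\mu x^\mu=h, \tag{1}$$

where $Y^\nu\subseteq\mathbb R^{n_\nu}$ is a polyhedron given by linear inequalities and $d\in\mathbb R^K$. We regard the $K$ shared inequalities as resources. Throughout, the common feasible set $X\subseteq\mathbb R^n$ is nonempty and bounded, and $S$ denotes the solution set.

A *move* of player $\nu$ is a vector $z$ with $\langle c^\nu,z\rangle<0$ that is parallel to an edge of a polytope

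$$\{y\in Y^\nu\mid H^\nu y=\eta,\ \ l\le B^\nu y\le u\} \tag{2}$$

for some $\eta,l,u$. Up to scaling there are finitely many moves. The *footprint* of the move is $B^\nu z$. A footprint with both a positive and a negative entry is an *exchange*: the player takes some resources and releases others.

For $\mathcal G\subseteq\mathbb R^K$, we call (1) a *$\mathcal G$-game* if each of its exchanges is a positive multiple of a vector in $\mathcal G$. Nothing else is restricted.

**Definition 1** An *amplifier* in $\mathcal G$ consists of a nonempty set $T\subseteq\{1,\dots,K\}$ and vectors $g^k\in\mathcal G$, $k\in T$, such that the square matrix $G=(g^k_i)_{i,k\in T}$ has a positive diagonal, nonpositive off-diagonal entries, and $\det G<0$.

We prove the following dichotomy for every set $\mathcal G$.

- If $\mathcal G$ contains no amplifier, every $\mathcal G$-game has a contractible solution set (Theorem 1). For nondegenerate costs its polyhedral pieces can be listed with polynomial delay, and for nondegenerate $X$ so can its vertices (Corollary 1).
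- If $\mathcal G$ contains an amplifier, every nonempty finite simplicial complex is homotopy equivalent to the solution set of a $\mathcal G$-game (Theorem 2). If $\mathcal G$ is also rational, neither list can be computed in output-polynomial time unless P = NP, even under both nondegeneracy assumptions (Theorem 3).

The idea of classifying agents by edge directions comes from work on markets with indivisible goods (Danilov et al. 2001; Baldwin and Klemperer 2019). Excluding amplifiers is a weak form of the condition of Hawkins and Simon (1949). Minimal amplifiers are $N_0$-matrices (Johnson 1982), so the matrix facts in Lemma 2 are essentially classical.

Connectedness for all right-hand sides has been studied for linear complementarity problems (Gowda et al. 2001). For finite games, universality is due to Datta (2003) and hardness of uniqueness to Gilboa and Zemel (1989). Gopalan et al. (2009) link connectivity and complexity in a dichotomy for satisfiability.

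We write $[K]=\{1,\dots,K\}$ and $e_k$ for a unit vector. A subscript $T$ selects rows, and vector inequalities are componentwise. The slack is $s(x)=d-\sum_\nu B^\nu x^\nu$, and $T(x)=\{k\mid s_k(x)=0\}$. In statements on running times the data are rational and encoded in binary. *Polynomial delay* means that the time until the next output, or until termination, is polynomial in the input size.

Section 2 contains the algorithm and the contractibility theorem, and Sect. 3 treats classes with an amplifier. Applications follow in Sect. 4 and conclusions in Sect. 5.

## 2 A pivoting algorithm and its completeness

Collect all private and shared inequalities in a system $\sum_\nu A^\nu x^\nu\le b$ with $m$ rows, and let $I(x)$ be the set of rows active at $x$. Define

$$\Lambda^\nu=\{\lambda\in\mathbb R^m_+\mid c^\nu+(A^\nu)^\top\lambda\in\operatorname{range}(H^\nu)^\top\},\qquad \Lambda^\nu(x)=\{\lambda\in\Lambda^\nu\mid\lambda_i=0\ \ \forall i\notin I(x)\}.$$

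Let $P^\nu$ be the set of supports of the vertices of $\Lambda^\nu$. For $J=(J_1,\dots,J_N)\in P^1\times\dots\times P^N$ put

$$F(J)=\{x\in X\mid J_1\cup\dots\cup J_N\subseteq I(x)\}.$$

We call $J$ a *piece* if the face $F(J)$ is nonempty. A vertex of $X$ that lies in $S$ is an *extreme solution*. The following description underlies the algorithm of Dreves (2017).

**Lemma 1** *A point $x\in X$ is a solution if and only if $\Lambda^\nu(x)\ne\emptyset$ for all $\nu$. Hence $S$ is the union of the faces $F(J)$.*

*Proof* The first statement is linear programming duality. The second follows because a nonempty face $\Lambda^\nu(x)$ of $\Lambda^\nu\subseteq\mathbb R^m_+$ contains a vertex. □

Since $X$ is bounded, $\Lambda^\nu$ is a polyhedron in standard form with $\dim\ker H^\nu$ independent equations. The *costs are nondegenerate* if, for each $\nu$, every vertex of $\Lambda^\nu$ has that many positive entries. A vertex then has at most $m$ neighbors, which are found by simplex pivots. We call *$X$ nondegenerate* if exactly $n-\operatorname{rank}(H^1,\dots,H^N)$ inequalities are active at each vertex. These properties hold for generic $c$ and generic $b$, respectively.

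Instead of inspecting all of $P^1\times\dots\times P^N$, we inspect only the neighbors of known pieces.

**Algorithm 1** *Listing the pieces by pivoting*

- **(S.1)** Minimize $\sum_\nu\langle c^\nu,x^\nu\rangle$ over $X$. The minimizer $x$ is a solution. Compute a vertex of each $\Lambda^\nu(x)$, mark the tuple of their supports, and put it in a queue.
- **(S.2)** If the queue is empty, stop. Otherwise remove a tuple $J$ from it and output $J$.
- **(S.3)** Form all tuples $J'$ that arise from $J$ by replacing one $J_\nu$ by the support of a neighboring vertex of $\Lambda^\nu$. If $J'$ is unmarked and $F(J')\neq\emptyset$, mark it and add it to the queue. Go to (S.2).

A small example shows what can go wrong.

*Example 1* Let $\gamma\ge\frac12$. Player $j\in\{1,2,3\}$ maximizes $x_j\in[0,1]$ under the three shared constraints $x_k\le\gamma\sum_{i\ne k}x_i$. The three exchanges form a matrix with determinant $(1-2\gamma)(1+\gamma)^2$, and there is an amplifier exactly if $\gamma>\frac12$.

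Each $P^j$ has two elements, the upper bound and the $j$-th shared row. For $\gamma=\frac12$, $S$ is the segment from $(0,0,0)$ to $(1,1,1)$. All eight tuples are pieces, and the algorithm finds them. For $\gamma>\frac12$ only the two endpoints are solutions. Their pieces differ for all three players, and the algorithm misses the origin.

**Proposition 1** *Let $S$ be connected.*

*(a) If the costs are nondegenerate, Algorithm 1 lists every piece once, with polynomial delay.*

*(b) If $X$ is nondegenerate, the extreme solutions can be listed with polynomial delay.*

*Proof* (a) The faces $F(J)$ are closed and cover the connected set $S$. So it suffices to show that $J'$ can be reached from $J$ whenever there is an $x\in F(J)\cap F(J')$. In that case $J_\nu$ and $J'_\nu$ belong to vertices of the face $\Lambda^\nu(x)$, whose graph is connected. Follow a path in this graph for one player after the other. The face of each intermediate tuple contains $x$.

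Between two outputs we solve at most $Nm$ linear feasibility problems. If the marks are kept in a search tree, each lookup takes polynomial time.

(b) Since $S$ is a connected union of faces, the vertices and edges of $X$ that lie in $S$ form a connected graph. Search it in the same way, starting from a vertex of minimal total cost. Each vertex has at most $n$ edges, and an edge lies in $S$ exactly if its midpoint passes the test of Lemma 1. □

The main theorem needs two lemmas. A *surplus system* in $\mathcal G$ consists of a nonempty $T\subseteq[K]$ and vectors $g^1,\dots,g^p\in\mathcal G$, each with a positive entry in $T$, such that $\sum_j\alpha_jg^j_T<0$ for some $\alpha\ge0$.

**Lemma 2** *A set $\mathcal G$ contains a surplus system if and only if it contains an amplifier. In that case it contains an amplifier all of whose vectors have a negative entry, and whose matrix $G$ has the following properties.*

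*(a) $G^{-1}u<0$ for every $u>0$.*

*(b) If $\delta\ge0$ and $G\delta\ge0$, then $\delta=0$.*

*(c) If $u>0$, $\delta\ge0$, and $(u+G\delta)_j=0$ whenever $\delta_j>0$, then $\delta=0$ or $\delta=-G^{-1}u$.*

*Proof* Scale the columns of an amplifier so that its matrix is $I-M$ with $M\ge0$. Since $\det(I-M)<0$, the spectral radius of $M$ exceeds 1. A nonnegative Perron vector of $M$, restricted to its support, gives a surplus system.

Conversely, take a surplus system with $|T|+p$ minimal, and let $G=(g^1_T,\dots,g^p_T)$. Then $|T|\ge2$ and $\alpha>0$. The kernel of $G$ is trivial, for otherwise we could move $\alpha$ along it until a coordinate vanishes. Thus $p\le|T|$. For each $k\in T$ some column of $G$ has its only positive entry in row $k$, for otherwise $k$ could be deleted. So $p=|T|$, and after ordering and scaling the columns, $G=I-M$ with $M\ge0$. Minimality also gives

$$\delta\ge0,\quad \delta\ne0,\quad (G\delta)_j<0\text{ whenever }\delta_j>0\qquad\Longrightarrow\qquad\delta>0. \tag{3}$$

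As $M\alpha>\alpha$, the spectral radius $\rho$ of $M$ exceeds 1. By (3), applied to Perron vectors, every proper principal submatrix of $M$ has spectral radius at most 1. The derivative of $\chi(t)=\det(tI-M)$ is the sum of the characteristic polynomials of the principal submatrices of order $p-1$. It is therefore positive for $t>1$. Hence $\det G=\chi(1)<\chi(\rho)=0$, and we have an amplifier.

A left Perron vector $\pi\ge0$ of $M$ is positive, since otherwise $\rho$ would be an eigenvalue of a proper principal submatrix. So $\pi^\top G=(1-\rho)\pi^\top<0$. This gives (b) and a negative entry in every column.

For (a), note that $G\delta<0$ for all $\delta$ on the segment from $\alpha$ to $-G^{-1}u$. By (3), this segment cannot meet the boundary of the nonnegative orthant. In (c), if $\delta\neq 0$, then (3) gives $\delta>0$, and so $u+G\delta=0$. □

For $T\subseteq[K]$, call $y\in Y^\nu$ *$T$-optimal* if it minimizes the cost of player $\nu$ over

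$$\{y'\in Y^\nu\mid H^\nu y'=H^\nu y,\ \ B^\nu_Ty'\le B^\nu_Ty\}.$$

This property persists when $T$ is enlarged. By convexity, $x\in X$ is a solution exactly if every $x^\nu$ is $T(x)$-optimal.

We now construct a map $f:X\to X$. Each player receives an equal share of the slack and reoptimizes, in the spirit of the resource-directed parametrization of Nabetani et al. (2011). For $x\in X$ let $O^\nu(x)$ be the set of cost minimizers on the nonempty polytope

$$Y^\nu(x)=\{y\in Y^\nu\mid H^\nu y=H^\nu x^\nu,\ \ B^\nu y\le B^\nu x^\nu+s(x)/N\}.$$

Ties are broken in two steps, using Euclidean distances. Let $r^\nu(x)$ be the point of $B^\nu O^\nu(x)$ nearest to $B^\nu x^\nu$. Let $f^\nu(x)$ be the point of $\{y\in O^\nu(x)\mid B^\nu y=r^\nu(x)\}$ nearest to $x^\nu$. Then $f=(f^1,\dots,f^N)$ maps $X$ into $X$ and fixes every solution.

By Hoffman (1952), a polyhedron with a fixed matrix depends continuously on its right-hand side, in the Hausdorff metric, as long as it is nonempty. Hence $Y^\nu(x)$, the optimal value, $O^\nu(x)$, $r^\nu(x)$ and finally $f^\nu(x)$ are continuous in $x$.

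**Lemma 3** *Let $x\in X$ and let $x^\nu$ be $T$-optimal. Then there are moves $z_1,\dots,z_q$ of player $\nu$, with $q\ge0$, such that*

$$B^\nu(f^\nu(x)-x^\nu)=\sum_{j=1}^qB^\nu z_j,\qquad\langle c^\nu,f^\nu(x)-x^\nu\rangle=\sum_{j=1}^q\langle c^\nu,z_j\rangle,$$

*and each $B^\nu z_j$ has a positive entry in $\{k\in T\mid s_k(x)>0\}$.*

*Proof* We drop the index $\nu$ from $B$, $H$ and $c$. Put $r^0=Bx^\nu$ and $r^1=r^\nu(x)$, and let $Q$ be the box with opposite corners $r^0$ and $r^1$. The polytope

$$R=\{y\in Y^\nu\mid Hy=Hx^\nu,\ By\in Q\}$$

has the form (2), lies in $Y^\nu(x)$, and contains $x^\nu$ and $f^\nu(x)$. Let

$$T^+=\{k\in T\mid r^1_k>r^0_k\},\qquad \ell(y)=\sum_{k\in T^+}(By)_k .$$

Note that $s_k(x)>0$ for $k\in T^+$. Call $y\in R$ *efficient* if it minimizes the cost over $\{y'\in R\mid\ell(y')\le\ell(y)\}$.

If $y'\in R$ and $\ell(y')\le\ell(x^\nu)$, then $B_Ty'\le r^0_T$ by the choice of $Q$. So $x^\nu$ is efficient. In particular it minimizes the cost on the face $\{y\in R\mid By=r^0\}$. This face therefore contains an efficient vertex $w_0$ of $R$ with the same cost.

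From $w_0$ we follow the parametric simplex rule of Gass and Saaty (1955). Let $w$ be an efficient vertex that does not minimize the cost on $R$. There are edge vectors $z$ at $w$ with $\langle c,z\rangle<0$, and by efficiency all of them satisfy $\ell(z)>0$. Among them choose $z^*$ with the largest ratio $\mu=-\langle c,z^*\rangle/\ell(z^*)>0$. We claim that

$$\langle c,z\rangle+\mu\,\ell(z)\ge0\quad\text{for every edge vector }z\text{ at }w.$$

For $\ell(z)>0$ this holds by the choice of $\mu$. For $\ell(z)\le0$, the left side is the cost of the feasible direction $z-(\ell(z)/\ell(z^*))z^*$. This direction keeps $\ell$ constant, so its cost is nonnegative.

Thus $w$ and $w+z^*$ both minimize $\langle c,\cdot\rangle+\mu\ell$ on $R$, and the vertex $w+z^*$ is again efficient. Moreover, $z^*$ is a move whose footprint has a positive entry in $T^+$.

After finitely many steps we reach a cost minimizer $w_q$ of $R$, which lies in $O^\nu(x)$. Every point of $Q$ other than $r^1$ is strictly closer to $r^0$ than $r^1$ is. So the definition of $r^1$ forces $Bw_q=r^1$. The edge vectors of the path are the required moves. □

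**Theorem 1** *If the exchanges of the game (1) contain no amplifier, then $S$ is a retract of $X$. In particular, $S$ is contractible.*

*Proof* By Lemma 2, the set of all footprints contains no surplus system. Let $f^{(j)}$ be the $j$-th iterate of $f$ and put $\Omega=\bigcap_jf^{(j)}(X)$. Clearly $S\subseteq\Omega$. We show equality.

Let $x_0\in\Omega$. Compactness gives $f(\Omega)=\Omega$, so there are $x_1,x_2,\ldots\in X$ with $x_t=f(x_{t+1})$ for all $t\geq 0$. Each $x^\nu_t$ is optimal on $Y^\nu(x_{t+1})$ and hence $[K]$-optimal. There are only finitely many move directions, so Lemma 3 gives a constant $C$ with

$$\|B^\nu(x^\nu_t-x^\nu_{t+1})\|\le C\,\langle c^\nu,x^\nu_{t+1}-x^\nu_t\rangle\qquad\text{for all }t,\nu.$$

The right sides telescope, and $X$ is bounded. So the left sides are summable, and $s(x_t)$ converges to some $s^*\ge0$. Let $T=\{k\mid s^*_k=0\}$.

For $k\notin T$ and large $t$, the $k$-th resource constraint of $Y^\nu(x_{t+1})$ is inactive at $x^\nu_t$. Such constraints can be dropped without affecting optimality. So there is a $t_0$ such that $x^\nu_t$ is $T$-optimal for all $\nu$ and all $t\ge t_0$. Put

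$$T'=\{k\in T\mid s_k(x_t)>0\text{ for some }t\ge t_0\}.$$

Suppose that $T'\ne\emptyset$. Let $\mathcal C$ be the convex cone generated by the footprints with a positive entry in $T'$. It is finitely generated, hence closed. By Lemma 3,

$$s(x_{t+1})-s(x_t)=\sum_\nu B^\nu(x^\nu_t-x^\nu_{t+1})\in\mathcal C\qquad\text{for all }t\ge t_0.$$

Summation gives $s^*-s(x_t)\in\mathcal C$ for all $t\ge t_0$. On $T'$ this vector equals $-s(x_t)\le0$, and each coordinate in $T'$ is negative for some $t$. A finite sum of these vectors is therefore negative on all of $T'$. This yields a surplus system, a contradiction.

So $T'=\emptyset$. Then $T\subseteq T(x_{t_0})$, so $x_{t_0}$ is a solution, and $x_0=f^{(t_0)}(x_{t_0})=x_{t_0}\in S$. Thus $\Omega=S$.

As a finite union of polytopes, $S$ has an open neighborhood $U$ with a retraction $\psi:U\to S$ (Hatcher 2002, Theorem A.7). The compact sets $f^{(j)}(X)$ decrease to $S$, so one of them lies in $U$. For this $j$, the map $\psi\circ f^{(j)}$ retracts the convex set $X$ onto $S$. □

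Together with Proposition 1 we obtain the algorithmic result.

**Corollary 1** *For games without an amplifier, Algorithm 1 lists all pieces with polynomial delay if the costs are nondegenerate. The extreme solutions can be listed with polynomial delay if $X$ is nondegenerate.*

Some remarks on this result are in order.

- The bound is uniform in the numbers of players, variables and resources.
- The algorithm never computes the moves or the sets $P^\nu$. It does store the pieces found so far.
- Different pieces may define equal or nested faces. Corollary 1 therefore does not bound the time in terms of the maximal faces alone. Example 5 gives such a bound for market models.

Connectedness carries over to separable nonlinear costs.

**Corollary 2** *Replace the costs in (1) by $\sum_i\theta^\nu_i(x^\nu_i)$ with convex functions $\theta^\nu_i:\mathbb R\to\mathbb R$. Let $\mathcal G$ consist of all $B^\nu z$, where $z$ is parallel to an edge of the intersection of a polytope (2) with a box. If $\mathcal G$ contains no amplifier, the solution set is connected.*

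*Proof* Let $x,x'$ be solutions, and fix subgradients that certify the optimality of each player at both points. Approximate each $\theta^\nu_i$, uniformly on $X$, by maxima of finitely many supporting lines. Always include the lines given by the fixed subgradients. Then $x$ and $x'$ solve every approximating game.

With one epigraph variable per coordinate, bounded above by a large constant, such a game is an LGNEP. Along an edge on which $x^\nu$ varies, the active rows containing the $i$-th epigraph variable either fix $x^\nu_i$ or merely determine that variable as an affine function of $x^\nu_i$. So all nonzero footprints lie in $\mathcal G$, and the solution set is connected by Theorem 1.

A subsequence of these compact subsets of $X$ has a Hausdorff limit, which is connected and contains $x$ and $x'$. It consists of solutions of the original game, since the players' feasible sets vary continuously on $X$. □

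## 3 Classes with an amplifier

In this section $\mathcal G$ contains an amplifier. We fix one as in Lemma 2, with $T=\{1,\dots,p\}$ and vectors $g^1,\dots,g^p$ scaled so that $G$ has unit diagonal. For $k\notin T$ we always take $d_k$ so large that resource $k$ is never exhausted.

A *player of kind $j$* minimizes one variable $\delta_j\in[0,U_j]$ and has resource use $-\delta_jg^j$. The only possible exchange of this player is $g^j$. The player is optimal exactly if $\delta_j=0$ or $s_j=0$.

**Theorem 2** *If $\mathcal G$ contains an amplifier, then every nonempty finite simplicial complex $\Delta$ is homotopy equivalent to the solution set of a $\mathcal G$-game with shared equations and at most $K+2$ players.*

*Proof* We first encode $\Delta$ in a convex function. Let $\Delta$ have the vertices $1,\dots,q$, and let $\mathcal E$ be the set of its minimal nonfaces. A simplex may be replaced by a path with two edges, so we assume $\mathcal E\ne\emptyset$. Define

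$$Z=\Big\{(z_{Ev})_{v\in E\in\mathcal E}\ge0\ \Big|\ \sum_{v\in E}z_{Ev}=q\ \ \forall E\in\mathcal E\Big\},\qquad l_v(z)=\sum_{E\ni v}z_{Ev},$$

$$\varphi(z)=\sum_{v=1}^q\max\{0,\,2^{-v}-l_v(z)\}.$$

For $z\in Z$, every $E\in\mathcal E$ contains a vertex $v$ with $l_v(z)\ge1$. So $\{v\mid l_v(z)<2^{-v}\}$ is a possibly empty face of $\Delta$. Conversely, for each face $\sigma$ there is a $z\in Z$ with $l_v(z)=0$ for all $v\in\sigma$. This has two consequences.

First, the maximum $\varphi^*$ of $\varphi$ is the largest value of $\sum_{v\in\sigma}2^{-v}$ over the faces $\sigma$. Exactly one face $\sigma^*$ attains it. Hence the set of maximizers

$$Z^*=\{z\in Z\mid l_v(z)=0\ \ \forall v\in\sigma^*\}$$

is nonempty and convex.

Second, the relatively open convex sets $\{z\in Z\mid l_v(z)<2^{-v}\}$ cover $\{\varphi>0\}$, and their nerve is $\Delta$. By the nerve theorem (Hatcher 2002, Corollary 4G.3), $\{\varphi>0\}$ is homotopy equivalent to $\Delta$.

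Triangulate $Z$ so that $\varphi$ is affine on each simplex, and let $\tau$ be the least positive value of $\varphi$ at a vertex. Shrinking the barycentric coordinates of the vertices with $\varphi=0$ does not decrease $\varphi$. It deforms both $\{\varphi>0\}$ and $Z_\tau=\{\varphi\ge\tau\}$ onto the subcomplex spanned by the other vertices. So $Z_\tau$ is homotopy equivalent to $\Delta$.

Now we build the game. Take $u>0$ in $\mathbb R^p$ and $\alpha=-G^{-1}u>0$. The players are as follows.

- For each $j\in T$ there is a player of kind $j$ with $U_j=(\varphi^*-\tau)\alpha_j$.
- One player chooses $z\in Z$ and $y\in[0,1]^q$ with $y_v\ge2^{-v}-l_v(z)$, and minimizes $\sum_vy_v$. The resource use is $(\sum_vy_v)u$ on $T$ and zero elsewhere.
- One player chooses $z'\in Z$ and has neither cost nor resource use.

The shared equation is $z=z'$, and $d_T=\varphi^*u$. The last two players have no exchanges, so this is a $\mathcal G$-game.

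No player can change $z$ alone, and lowering $y$ only releases resources. So at a solution $y$ is minimal, $\sum_vy_v=\varphi(z)$, and

$$s_T=(\varphi^*-\varphi(z))\,u+G\delta.$$

Apply Lemma 2(b) for $z\in Z^*$ and Lemma 2(c) otherwise. In the coordinates $(z,\delta)$, the solution set is then

$$(Z\times\{0\})\ \cup\ \{(z,(\varphi^*-\varphi(z))\alpha)\mid z\in Z_\tau\}.$$

The two parts meet in the convex set $Z^*\times\{0\}$, which is a strong deformation retract of the first part. So $S$ deformation retracts onto the second part, which is homeomorphic to $Z_\tau$. □

The next construction needs no shared equations.

**Theorem 3** *Let $\mathcal G\subseteq\mathbb Q^K$ contain an amplifier. Then it is NP-hard to decide whether a $\mathcal G$-game has more than one solution. This holds even if there are no shared equations, each player has at most two variables, and the costs and $X$ are nondegenerate. Unless P = NP, no algorithm lists the pieces, the extreme solutions or the maximal faces in $S$ of these games in time polynomial in input and output size.*

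*Proof* We reduce from the subset sum problem (Karp 1972). Given positive integers $w_1,\dots,w_q$ and $W$, it asks for a set $L$ with $w(L):=\sum_{i\in L}w_i=W$.

*Construction.* By Lemma 2(a) there is a rational $\alpha>0$ with $G\alpha<0$, and we scale it so that $\alpha_1=W-\frac12$. By Lemma 2(a) and continuity, $\beta=-G^{-1}e_1\ge0$. The first row of $G\beta=-e_1$ shows that $\beta_j>0$ for some $j\ne1$, say for $j=2$.

Split $g^1=g^+-g^-$ into its positive and negative parts, so that $g^+_T=e_1$. For each item $i$ there is a player who solves

$$\min\ t_i+2v_i\quad\text{s.t.}\quad t_i\le w_i,\quad t_i+v_i\ge0,\quad 0\le v_i\le(\beta_1+1)w_i,$$

with resource use

$$-t_ig^+-v_ig^1=v_ig^--(t_i+v_i)g^+ .$$

For $j=2,\dots,p$ there is a player of kind $j$, where

$$U_2=\alpha_2+(W+\tfrac12)\beta_2,\qquad U_j=\alpha_j+W\beta_j+1\quad(j\ge3).$$

Let $d_T=-G\alpha$. With $\delta_1=\sum_iv_i$ and $t=\sum_it_i$ we have

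$$s_T=-G\alpha+te_1+G\delta. \tag{4}$$

Every private or shared row of an item player is a multiple of $(1,0)$, $(0,1)$ or $(1,1)$. So each move keeps $t_i$, $v_i$ or $t_i+v_i$ constant. In the first case its footprint is a positive multiple of $g^1$. In the other cases it is a multiple of $g^+$ or $g^-$ and is not an exchange. Hence we have a $\mathcal G$-game. The costs are nondegenerate, because $(1,2)$ is parallel to none of these rows. Neither fact depends on the right-hand sides.

The origin is a solution, since there every player attains the minimum over the private constraints.

*A second solution gives a subset.* Consider any solution. For an item player, the direction $(1,-1)$ lowers the cost and has footprint $-g^-\le0$. It must be blocked by a private row, so $v_i=0$ or $t_i=w_i$. In both cases $t_i\ge0$. If $s_1>0$, the direction $(-1,0)$ must be blocked privately as well, which forces $t_i=v_i=0$.

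It follows that $\delta_j>0$ implies $s_j=0$ for all $j\in T$, including $j=1$. By (4) and Lemma 2(c), either $\delta=0$ or $\delta=\alpha+t\beta$. If $\delta=0$, then $s_1>0$ and we are at the origin.

Otherwise let $L=\{i\mid v_i>0\}$. From $\delta_2\le U_2$ we get $w(L)\le t\le W+\frac12$. Furthermore,

$$W-\tfrac12+\beta_1w(L)\ \le\ \alpha_1+\beta_1t\ =\ \delta_1\ \le\ (\beta_1+1)\,w(L).$$

So $w(L)\ge W-\frac12$, and integrality gives $w(L)=W$.

*A subset gives a second solution.* Let $w(L)=W$ and put $\delta=\alpha+W\beta$. Set $(t_i,v_i)=(w_i,\delta_1w_i/W)$ for $i\in L$, and $(t_i,v_i)=(0,0)$ otherwise. Then $s_T=0$. Also $0<\delta_j<U_j$ for $j\ge2$, and $0<v_i<(\beta_1+1)w_i$ for $i\in L$.

A player $i\in L$ cannot raise $t_i$, and cannot lower $t_i+v_i$ because $s_1=0$. So the cost $2(t_i+v_i)-t_i$ is minimal. The other players are clearly optimal.

*Nondegeneracy of $X$.* Replace $b$ by $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. One can compute $\varepsilon_0>0$ in polynomial time such that, for $0<\varepsilon\le\varepsilon_0$, the feasible set is nondegenerate and its family of active sets does not depend on $\varepsilon$ (see Megiddo and Chandrasekaran 1989). By Lemma 1, the active set of a point determines whether it is a solution.

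At the origin, and at the second solution constructed above, the active rows are linearly independent. For the latter this follows from the nonsingularity of $G$. So both active sets persist under the perturbation.

Now suppose that there is no subset, and take the active set of a solution of the perturbed game. Letting $\varepsilon\to0$ shows that it is contained in the active set of an unperturbed solution, which must be the origin. Exactly $n$ independent rows are active there, and each of them is needed for optimality. So the perturbed game has exactly one solution and one piece.

*Listing.* If there is no subset, each of the three lists has a single entry of polynomial size. Otherwise it has at least two entries. Running an output-polynomial algorithm for the time allowed for a single entry would therefore decide the subset sum problem. □

## 4 Examples

*Example 2* With at most one shared inequality there are no exchanges. So $S$ is contractible for arbitrary private constraints and any number of shared equations.

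For $K=2$, an amplifier is, after scaling, a pair $(1,-a)$, $(-a',1)$ with $a,a'>0$ and $aa'>1$. In Example 1 of Dreves (2017), with the sign constraints taken as private, the only exchange direction is $(-1,1)$. The solution set found there is a path of two segments. In Example 2 of that paper, the first two rows form an amplifier with determinant $-8$, and the solution set is disconnected. By Theorem 3, these two directions already define an intractable class.

*Example 3* Let each player maximize one variable over a compact interval, and let there be no shared equations. Here the criterion is exact for a fixed matrix. The solution set is connected for all intervals and all $d$ with $X\ne\emptyset$ if and only if the columns $B^1,\dots,B^N$ contain no amplifier.

Sufficiency is Theorem 1. For necessity, take an amplifier from Lemma 2 and $\alpha>0$ with $G\alpha<0$, and fix all other players at zero. With players of kind $j$, $U_j=\alpha_j$ and $d_T=-G\alpha$, Lemma 2(c) leaves exactly the solutions $\delta=0$ and $\delta=\alpha$.

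*Example 4* Suppose that in every exchange each positive entry is at least the total amount released. Then every exchange with a positive entry in $T$ has a nonnegative sum over $T$, so there is no surplus system.

If $\mathcal G$ is invariant under permutations of the resources, this condition is also necessary. Indeed, let $T$ consist of a violating positive entry and all negative entries of a vector. Its cyclic shifts on $T$ form a surplus system.

The condition holds in the following games, and Corollary 2 applies to them as well.

- *Polymatroid games.* Each $Y^\nu$ is a polymatroid, $B^\nu=I$, and there are no shared equations. The intersection of a polymatroid with a box is a generalized polymatroid, whose edges are parallel to vectors $e_k$ or $e_k-e_l$ (Frank and Tardos 1988).
- *Network games.* Each player chooses a flow in a directed graph, with bounds on arc flows and node balances. The nonzero rows of $B^\nu$ and $H^\nu$ are, up to sign, balances of distinct nodes. By flow decomposition, every edge direction is a path or a cycle. So a footprint has at most two nonzero entries, of equal modulus. This includes the noncooperative transportation problem of Stein and Sudermann-Merx (2018).

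Shared link capacities behave differently, because a shortcut takes one link and releases two. Route one unit between each pair of nodes of a triangle whose links have capacity 2, and let each player prefer the direct link. This is Example 1 with $\gamma=1$.

*Example 5* In the market model of Dreves and Sudermann-Merx (2016), player $\nu$ solves

$$\max\ \langle p^\nu,x^\nu\rangle\quad\text{s.t.}\quad x^\nu\ge0,\qquad\sum_{k=1}^Kx^\nu_k\le C^\nu,\qquad\sum_{\mu=1}^Nx^\mu_k\le D_k\quad\forall k\in[K].$$

This is a polymatroid game, so $S$ is contractible. Suppose that each player's prices are positive and distinct, that $D>0$, and that $X$ is nondegenerate. We show that the maximal faces in $S$, which are the final output in Dreves (2017), can be listed by their active rows with at most $K$ linear programs per face after initialization.

For $T\ne[K]$ let $k_\nu(T)$ be the highest-priced category of player $\nu$ outside $T$. Then $x^\nu$ is $T$-optimal exactly if it uses the full capacity $C^\nu$ and vanishes in all categories cheaper than $k_\nu(T)$. Every $x^\nu$ is $[K]$-optimal. So

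$$F_T=\{x\in X\mid T\subseteq T(x)\text{ and every }x^\nu\text{ is }T\text{-optimal}\}$$

is a face of $X$, and $S=\bigcup_TF_T$.

If $x\in F_T$, then $x\in F_{T'}$ whenever $T\subseteq T'\subseteq T(x)$. Since $S$ is connected, any two sets $T$ with $F_T\ne\emptyset$ are linked through such sets by adding or deleting single categories. The search of Algorithm 1, applied to these sets, therefore finds them all.

It remains to show that the nonempty $F_T$ are distinct and maximal. Suppose that $\emptyset\ne F_T\subseteq F_{T'}$ with $T'\ne T$. By nondegeneracy, the rows defining $F_{T'}$ are among those defining $F_T$. The shared rows give $T'\subset T$, the capacity rows give $T\ne[K]$, and the sign constraints give $k_\nu(T')=k_\nu(T)$ for all $\nu$. A category $k\in T\setminus T'$ is then cheaper than $k_\nu(T)$ for every player. On $F_T$ it is both unused and sold out, which contradicts $D_k>0$.

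## 5 Conclusions

For classes of LGNEPs with shared constraints that are defined by their exchange directions, there are only two possibilities. Without an amplifier, all solution sets are contractible, and for nondegenerate data they can be computed with polynomial delay. With an amplifier, every finite homotopy type occurs, and for rational directions it is NP-hard even to detect a second solution.

The criterion is exact for classes, and a single game with an amplifier may still have a connected solution set. Our positive results do not cover non-shared constraints. We also leave open whether the maximal faces of every nondegenerate game without an amplifier can be listed in output-polynomial time.
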